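\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{mathtools,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\EG}{\mathcal{E}_G}
\newcommand{\ET}{\mathcal{E}_T}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\train}{\mathcal{S}}
\newcommand{\mm}{{\bm m}}
\newcommand{\supp}{\operatorname{supp}}

\title{Higher-order Training of Deep Neural Networks\\ with Non-holomorphic Activations}
\author{Claude}
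\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the generalization gap of deep neural network (DNN) surrogates for holomorphic data-to-observable maps whose inputs are ranked by a $p$-summable sequence, $0<p<1$. Longo, Mishra, Rusch and Schwab proved dimension-independent decay of order $\alpha<1/p$ in the number $N$ of evaluations of the map. They assume a holomorphic activation, decaying input weights and small hidden weights.

We replace these three hypotheses by norm bounds of arbitrary size. A computable two-level loss differs from the squared generalization error by $O(N^{-1/p})$ in expectation, uniformly over networks of any width, for every Lipschitz activation, ReLU included.

We then determine the optimal order for every nonconstant Lipschitz activation. It depends only on the Gevrey index of the activation. For ReLU it is $1/p$ with random training sets and $1/p-1/2$ with deterministic ones.

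The two-level loss evaluates the network, but not the map, at many additional points. We prove that for ReLU no loss can exceed order $1/2$ without them.
\end{abstract}

\section{Introduction}\label{sec:intro}

A partial differential equation (PDE) often enters a design or uncertainty study only through a \emph{data-to-observable} (DtO) map
\[
g\colon Y=[-1,1]^d\to\RR .
\]
The dimension $d$ is large, and each value of $g$ costs one PDE solve. It is therefore attractive to replace $g$ by a deep neural network (DNN) $\phi_\theta$ that has been fitted to $N$ values of $g$.

The quality of this surrogate is measured by the \emph{generalization error} $\EG(\theta)=\|g-\phi_\theta\|_{L^2(Y)}$. Training only reveals a loss $J(\theta)$, which is meant to approximate $\EG(\theta)^2$, and the \emph{training error} $\ET=|J|^{1/2}$. The \emph{generalization gap} satisfies
\begin{equation}\label{eq:gap}
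|\EG-\ET|\le\min\Big\{|\EG^2-J|^{1/2},\ \frac{|\EG^2-J|}{\EG}\Big\}.
\end{equation}
By the \emph{order} of a method we mean the exponent in a bound $|\EG^2-J|\le CN^{-\alpha}$ with $C$ independent of $d$.

The mean square loss on independent random points has order $1/2$ for norm-bounded networks \cite{BM}. Low-discrepancy points do better, with bounds that depend on $d$ \cite{MR}. Many DtO maps, however, are $(\bm\beta,p,\eps)$-holomorphic, where the sequence $\bm\beta\in\ell^p$ measures the influence of the individual inputs \cite{CCS}. For such maps, Longo, Mishra, Rusch and Schwab \cite[Theorem 3.14]{LMRS} obtained every integer order $2\le\alpha<1/p$. Their loss is a signed combination of polynomial lattice rules. If $\EG$ is bounded away from zero, \eqref{eq:gap} turns this into $|\EG-\ET|\le CN^{-\alpha}$. They make three assumptions on the network:
\begin{itemize}
\item[(A1)] the activation is holomorphic on a strip;
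\item[(A2)] the first layer satisfies $|W^{(1)}_{ij}|\le\beta_j$;
\item[(A3)] the absolute row sums of the hidden layers lie below a threshold ($\pi/4$ for $\tanh$).
\end{itemize}

Keller, Kuo, Nuyens and Sloan \cite{KKNS,KKNS2} use derivative bounds instead of complex analysis. They relax (A3) and reach order $1/p$ in a periodic setting. Dick, Feischl and Zehetgruber \cite{DFZ} prove derivative bounds for randomly initialized $\tanh$ networks. The dimension-independent rates in these works still concern analytic activations and decaying input weights. None of them covers ReLU, for which the experiments in \cite{LMRS} show a rate of about $0.9$. We are not aware of any dimension-independent higher-order bound on the gap that holds uniformly over norm-bounded ReLU networks.

This raises the question of how much regularity a network needs for higher-order training. Our \emph{contributions} are the following.
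\begin{itemize}
\item We remove (A1)--(A3). For \emph{every Lipschitz activation}, a two-level loss with a partly random training set has order $1/p$, the endpoint of the range in \cite{LMRS} (Theorem~\ref{thm:main}). The bound is uniform over norm balls of networks, does not depend on the widths, and is polynomial in the layer norms. It also holds for $L^q$ losses with any real $q\ge2$.
\item We find the \emph{optimal order for every nonconstant Lipschitz activation} (Theorem~\ref{thm:sharp}). Let $\beta_j=j^{-\eta}$ with $\eta>1$, so that $1/p$ can be any number in $(1,\eta)$. Let $s\in[1,\infty]$ be the Gevrey index of the activation, and put
\begin{equation}\label{eq:as}
a(s)=\Big(\eta-\frac12\Big)\frac{s-1}{s-\eta}\quad(\eta<s<\infty),\qquad a(\infty)=\eta-\frac12,\qquad a(s)=\infty\quad(s\le\eta).
\end{equation}
The optimal order is $\min\{2\eta-1,a(s)\}$ for deterministic training sets and $\min\{2\eta-1,a(s)+\frac12\}$ for random ones.
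\item We locate the limit of losses of the form used in \cite{LMRS}, that is, weighted sums of squared residuals. They reach order $2/p-1$ for activations of Gevrey order $s<1/p$ (Theorem~\ref{thm:det}). They cannot exceed order $1/2$ for ReLU, nor for a suitable activation of any Gevrey order $s>\eta$ (Proposition~\ref{prop:evals}). A different form of loss is thus necessary.
\end{itemize}

Several ingredients are known. The quadrature order $2/p-1$ for holomorphic integrands, and the cancellation of linear terms behind it, are due to Zech and Schwab \cite{ZS}. For holomorphic networks that order can be read off from their work, and we do not claim it as new. The $L^2$ recovery rate $1/p-1/2$ is known for least squares and related methods \cite{ADM,BD}. Gevrey classes were used for parametric PDEs in \cite{CL,HSS}. Correcting a deterministic approximation by Monte Carlo is the classical separation of the main part \cite{Novak}, and losses of this form appear in prediction-powered inference \cite{PPI}. Unbiased random truncation of a series is used in \cite{RG}.

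Section~\ref{sec:2} describes the training points, networks and losses. Section~\ref{sec:3} proves the upper bounds and Section~\ref{sec:4} the lower bounds. Section~\ref{sec:5} discusses the scope of the results.

\section{Deep Learning on sparse-grid training points}\label{sec:2}

The cube $Y$ carries the uniform probability measure. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(Y)$, and $\|\cdot\|_\infty$ for the maximum norm. The affine passage to the cube $[0,1]^d$ of \cite{LMRS} can be absorbed in the first layer. We treat scalar observables; for finitely many outputs one sums over the components.

Fix $0<p<1$ and $\bm\beta\in\ell^p(\NN)$. After enlarging $\bm\beta$ and relabelling the inputs, we may assume that it is positive and non-increasing. We put
\[
r:=\frac1p-\frac12 .
\]

\subsection{Sparse grids}

Fix a design parameter $s_*\in[1,1/p)$ and an integer $R\ge4/p+1$. For a finite set $u\subset\NN$ let
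\[
\beta^u=\prod_{j\in u}\beta_j,\qquad \gamma_s(u)=|u|!^{\,s}\beta^u,\qquad \gamma=\gamma_{s_*}.
\]
Since $s_*p<1$, for every $A>0$ we have
\begin{equation}\label{eq:sum}
\sum_uA^{|u|}\gamma(u)^p\le\Gamma(A):=\sum_{k\ge0}k!^{\,s_*p-1}\Big(A\sum_j\beta_j^p\Big)^k<\infty .
\end{equation}
In particular, $\gamma$ is bounded.

For $f\in C[-1,1]$ define
\[
(I_0f)(y)=f(0),\qquad (I_1f)(y)=f(0)+\tfrac12\big(f(1)-f(-1)\big)\,y .
\]
For $m\ge2$, divide $[-1,1]$ into $2^m$ equal intervals. On each of them let $I_mf$ be the polynomial interpolant of $f$ at $R$ equidistant nodes, endpoints included. These grids are nested. Put $D_0=I_0$ and $D_m=I_m-I_{m-1}$, and let $D_\mm=\bigotimes_jD_{m_j}$ for $\mm\in\NN_0^d$. The operator $D_\mm$ uses at most $R^{|\supp\mm|}2^{|\mm|}$ function values, where $|\mm|=\sum_jm_j$.

\begin{definition}[Training set]
For $N\in\NN$ let
\[
P_\mm=\frac{N}{\Gamma(R)}\,\gamma(\supp\mm)^p\,4^{-|\mm|},\qquad \Lambda_N=\{\mm:P_\mm\ge1\},\qquad A_N=\sum_{\mm\in\Lambda_N}D_\mm .
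\]
The training set $\train_N$ consists of the points used by $A_N$. The weights $c_y$ are defined by $\int_YA_Nf=\sum_{y\in\train_N}c_yf(y)$.
\end{definition}

By \eqref{eq:sum} and $\sum_{m\ge1}2^{-m}=1$,
\begin{equation}\label{eq:cost}
\sum_{\mm}P_\mm\,R^{|\supp\mm|}2^{|\mm|}\le N .
\end{equation}
Hence $\#\train_N\le N$.

\subsection{Deep Neural networks}

Let $\sigma\colon\RR\to\RR$ be Lipschitz, and let $\kappa\ge1$ bound both its Lipschitz constant and $|\sigma(0)|$. A network of depth $L\ge2$ with parameters $\theta=(W^{(\ell)},b^{(\ell)})_{\ell\le L}$ is
\[
f^{(1)}(y)=W^{(1)}y+b^{(1)},\qquad f^{(\ell)}=W^{(\ell)}\sigma(f^{(\ell-1)})+b^{(\ell)},\qquad \phi_\theta=f^{(L)},
\]
where $\sigma$ acts componentwise and $f^{(\ell)}$ has $d_\ell$ components, $d_L=1$. For $\rho\ge1$ let $\Theta_\rho$ be the set of parameters, with \emph{arbitrary widths} $d_1,\dots,d_{L-1}$, such that for all $i$ and all $\ell\ge2$
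\begin{equation}\label{eq:class}
\sum_j\sqrt{\log(ej)}\,|W^{(1)}_{ij}|+|b^{(1)}_i|\le\rho,\qquad \sum_j|W^{(\ell)}_{ij}|+|b^{(\ell)}_i|\le\rho .
\end{equation}
This class does not involve $\bm\beta$, and $\rho$ may be as large as we like. The subclass $\Theta^\beta_\rho$ is defined by the additional condition $|W^{(1)}_{ij}|\le\rho\beta_j$. As $\beta_j\le Cj^{-1/p}$, parameters satisfying (A2) and (A3) lie in $\Theta_\rho^\beta$ for some $\rho$ independent of $d$.

\subsection{Loss functions}

Let $\tilde g=A_Ng$. Once $g$ is known on $\train_N$, the function $\tilde g$ can be evaluated anywhere without a PDE solve. We use two deterministic losses,
\begin{equation}\label{eq:detloss}
J_Q(\theta)=\sum_{y\in\train_N}c_y\,|g(y)-\phi_\theta(y)|^2,\qquad J_I(\theta)=\|\tilde g-\phi_\theta\|^2 .
\end{equation}
The first is a signed quadrature rule, like the extrapolated loss in \cite{LMRS}.

Our main loss has two levels. Let $X_1,\dots,X_N$ and $Z_1,\dots,Z_{N'}$ be independent and uniform on $Y$. For $q\ge1$ put
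\begin{equation}\label{eq:loss}
J^{(q)}(\theta)=\frac1{N'}\sum_{k=1}^{N'}|\tilde g-\phi_\theta|^q(Z_k)+\frac1N\sum_{k=1}^N\Big(|g-\phi_\theta|^q-|\tilde g-\phi_\theta|^q\Big)(X_k).
\end{equation}
It requires at most $2N$ values of $g$. For $q=2$ the second sum is affine in the network outputs. Thus $J^{(2)}$ is a convex quadratic function of these outputs, as the usual mean square loss is. This leads to the following algorithm.

\medskip
\noindent\textbf{Deep learning with a two-level loss (DL-2L)}
\begin{itemize}\setlength{\itemindent}{1.5em}
\item[\textbf{Inputs:}] The map $g$, the sequence $\bm\beta$, the exponent $p$, a budget $N$, and a network architecture.
\item[\textbf{Step 1:}] Evaluate $g$ on $\train_N$ and form $\tilde g$.
\item[\textbf{Step 2:}] Draw $X_1,\dots,X_N$ and evaluate $g$ and $\tilde g$ there.
\item[\textbf{Step 3:}] Draw $N'=\lceil N^{2/p}\rceil$ points $Z_k$ and evaluate only $\tilde g$ there.
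\item[\textbf{Step 4:}] Apply any optimizer to $J^{(2)}$ on $\Theta_\rho$ and return the resulting network.
\end{itemize}

\section{Analysis of the DL-2L algorithm}\label{sec:3}

Below, $C$ denotes a constant that may change from line to line. It never depends on $d$, $N$, $N'$ or $\theta$. It does not depend on the widths unless we say so.

\subsection{Quantified Gevrey regularity}

\begin{definition}
Let $s\ge1$. We write $f\in\calG_s$ if $f\in C^\infty(Y)$ and
\[
\|\partial^\nu f\|_\infty\le c^{|\nu|+1}\,|\nu|!^{\,s}\prod_j\beta_j^{\nu_j}\qquad\text{for all }\nu\in\NN_0^d .
\]
Here $c$ is a fixed number, independent of $d$, on which the constants $C$ may depend.

We write $\sigma\in G^s$ if $\sigma$ is smooth and satisfies a bound $|\sigma^{(n)}|\le C^{n+1}n!^{\,s}$ on each compact interval. The \emph{Gevrey index} of $\sigma$ is $s_\sigma=\inf\{s\ge1:\sigma\in G^s\}$, with $\inf\emptyset=\infty$.
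\end{definition}

\begin{example}\label{ex:holo}
Let $\calH$ be the set of real functions on $Y$ that extend holomorphically, with modulus at most $1$, to
\[
\Omega=\Big\{z\in\CC^d:\sum_j\beta_j\operatorname{dist}(z_j,[-1,1])<\eps\Big\}.
\]
The set $\Omega$ is the union of the admissible polytubes of \cite{LMRS}. Up to a constant factor, $\calH$ therefore contains the $d$-dimensional truncations of every $(\bm\beta,p,\eps)$-holomorphic map. Cauchy's estimate with radii $\eps\nu_j/(|\nu|\beta_j)$ gives $\|\partial^\nu f\|_\infty\le|\nu|!\prod_j(e\beta_j/\eps)^{\nu_j}$. Hence $\calH\subset\calG_1$.
\end{example}

\begin{example}
The activations $\tanh$, logistic, softplus and GELU have index $1$. ReLU, leaky ReLU and ELU have index $\infty$. For $s>1$, an activation of index $s$ is
\begin{equation}\label{eq:sigmas}
\sigma_{[s]}(x)=\sum_{n\ge1}e^{-n^{1/s}}\cos(nx).
\end{equation}
\end{example}

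The next statement extends the derivative bounds for analytic activations in \cite{KKNS} by the standard composition argument for Gevrey classes.

\begin{proposition}\label{prop:reg}
Let $\sigma\in G^s$ and $\theta\in\Theta_\rho^\beta$, and write $\phi_\theta(y)=\Phi(W^{(1)}y)$. Then $\|\Phi^{(n)}\|\le C^{n+1}n!^{\,s}$ on $[-2\rho,2\rho]^{d_1}$, where multilinear forms are measured with respect to the maximum norm. Consequently $\phi_\theta\in\calG_s$, with a constant depending only on $\sigma,s,\rho,L$.
\end{proposition}

\begin{proof}
View each component $f$ of $f^{(\ell)}$ as a function of $z=W^{(1)}y$. Its values lie in a bounded interval determined by $\kappa,\rho,L$. Suppose $\|f^{(n)}\|\le A^nn!^{\,s}$ for $n\ge1$, as is the case in the first layer. For positive integers with $n_1+\dots+n_l=n$ we have $l!\,n_1!\cdots n_l!\le n!$, and there are $2^{n-1}$ such tuples. The Fa\`a di Bruno formula gives
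\[
\|(\sigma\circ f)^{(n)}\|\le n!\,A^n\sum_{l=1}^nC^{l+1}\sum_{n_1+\dots+n_l=n}(l!\,n_1!\cdots n_l!)^{s-1}\le C^{n+1}(2A)^nn!^{\,s}.
\]
The next affine map multiplies this by at most $\rho$, so the first claim follows by induction on $\ell$. The second follows because column $j$ of $W^{(1)}$ has maximum norm at most $\rho\beta_j$.
\end{proof}

\subsection{Weak error of the sparse-grid approximation}

The gap depends on $g-\tilde g$ mainly through its inner product with the network. The following estimate lets the regularity of the map compensate for a lack of regularity of the network. In particular, the order $s$ may exceed $1/p$.

\begin{proposition}\label{prop:weak}
Let $1\le s_0\le s_*$ and $f\in\calG_{s_0}$. Then
\begin{equation}\label{eq:strong}
\sum_\mm\|D_\mm f\|_\infty\le C,\qquad \|f-A_Nf\|\le CN^{-r}.
\end{equation}
Moreover, let $h\in\calG_s$, and let $\lambda\in[0,1]$ satisfy
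\begin{equation}\label{eq:lambda}
s_0+\lambda s\le(1+\lambda)s_* .
\end{equation}
Then
\begin{equation}\label{eq:weak}
|\langle f-A_Nf,h\rangle|\le CN^{-(1+\lambda)r}.
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: size of the increments.} Put $n_m=m$ for $m\le2$ and $n_m=R$ for $m\ge3$. For $m\ge1$ the operator $D_m$ annihilates polynomials of degree less than $n_m$. Apply Taylor's formula with integral remainder, for $m\ge3$ on the interval of level $m-1$ that contains $y$. It shows that $(D_mf)(y)$ is the integral of $f^{(n_m)}$ against a measure of total variation at most $C2^{-Rm}$.

For $\mm\in\NN_0^d$ let
\[
O=\{j:m_j=1\},\qquad V=\{j:m_j\ge2\},\qquad V'=\{j:m_j\ge3\}.
\]
Taking products of these measures bounds $\|D_\mm f\|_\infty$ by $C^{|O|+|V|}2^{-R|\mm|}\|\partial^\nu f\|_\infty$, where $\nu=1_O+2\cdot1_V+(R-2)1_{V'}$. The multinomial theorem gives
\[
|\nu|!\le(R+1)^{|\nu|}\,|O|!\,|V|!^{\,2}\,|V'|!^{\,R-2}.
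\]
Since $\gamma(V')\le C$, we obtain
\[
\|D_\mm f\|_\infty\le C^{1+|O|+|V|}\gamma_{s_0}(O)\,\gamma(V)^2\,2^{-R|\mm|}.
\]
Let $0\le\alpha\le2r$. Then $2-\alpha p\ge p$ and $2\alpha\le R-1$. Together with $\gamma(O\cup V)\ge\gamma(O)\gamma(V)$, this yields
\begin{equation}\label{eq:key}
P_\mm^{-\alpha}\|D_\mm f\|_\infty\le N^{-\alpha}\,C^{1+|O|+|V|}\,\gamma_{s_0}(O)\,\gamma(O)^{-\alpha p}\,\gamma(V)^p\,2^{-|\mm|}.
\end{equation}
The case $\alpha=0$ and \eqref{eq:sum} give the first bound in \eqref{eq:strong}. As $I_n^{\otimes d}f\to f$ uniformly, it follows that $f-A_Nf=\sum_{\mm\notin\Lambda_N}D_\mm f$.

\emph{Step 2: parity.} Let $\Pi_{O,V}$ be the orthogonal projection onto the functions that are odd in each $y_j$ with $j\in O$ and even in each $y_j$ with $j\notin O\cup V$. The increment $D_\mm f$ lies in its range. For fixed $V$ these ranges are mutually orthogonal, so
\begin{equation}\label{eq:bessel}
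\sum_{O:\,O\cap V=\emptyset}\|\Pi_{O,V}h\|^2\le\|h\|^2 .
\end{equation}
The odd part of a univariate function $h$ is $\frac12\int_{-y}^yh'$. Hence
\begin{equation}\label{eq:odd}
\|\Pi_{O,V}h\|\le\|\partial^{1_O}h\|_\infty\le C^{1+|O|}\gamma_s(O).
\end{equation}

\emph{Step 3: summation.} Take $\alpha=(1+\lambda)r$ in \eqref{eq:key}, and note that $P_\mm^{-\alpha}\ge1$ outside $\Lambda_N$. Apply \eqref{eq:odd} to the factor $\|\Pi_{O,V}h\|^\lambda$. By \eqref{eq:lambda} we have $\gamma_{s_0}\gamma_s^\lambda\le\gamma^{1+\lambda}$, and $1+\lambda-\alpha p=(1+\lambda)p/2$. Summing over the levels $m_j$, $j\in V$, we get
\[
|\langle f-A_Nf,h\rangle|\le CN^{-\alpha}\sum_VC^{|V|}\gamma(V)^p\sum_{O:\,O\cap V=\emptyset}C^{|O|}\gamma(O)^{(1+\lambda)p/2}\,\|\Pi_{O,V}h\|^{1-\lambda}.
\]
Apply H\"older's inequality with exponents $2/(1+\lambda)$ and $2/(1-\lambda)$. By \eqref{eq:sum} and \eqref{eq:bessel}, the inner sum is at most $C\|h\|^{1-\lambda}$. The outer sum is bounded by \eqref{eq:sum}. This proves \eqref{eq:weak}.

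For $\lambda=0$ we did not use \eqref{eq:odd}. So $|\langle f-A_Nf,h\rangle|\le CN^{-r}\|h\|$ for all $h\in L^2(Y)$, which is the second bound in \eqref{eq:strong}.
\end{proof}

\subsection{Estimate on the generalization gap}

We need a weighted form of the Rademacher bound of \cite{BM}. The weight enters only through its $L^2$ norm. Put
\[
H=(3\kappa\rho)^L .
\]
Induction over the layers shows that $\|\phi_\theta\|_\infty\le H$ for $\theta\in\Theta_\rho$.

\begin{lemma}\label{lem:rad}
Let $w\colon Y\to[0,\infty)$ and $\Psi\colon Y\times[-H,H]\to\RR$ be continuous, with
\[
|\Psi(y,0)|\le Hw(y),\qquad |\Psi(y,x)-\Psi(y,x')|\le w(y)|x-x'| .
\]
If $X_1,\dots,X_n$ are independent and uniform on $Y$, then, with an absolute constant $C$,
\[
\EE\sup_{\theta\in\Theta_\rho}\Big|\int_Y\Psi(y,\phi_\theta(y))\dd y-\frac1n\sum_{k=1}^n\Psi(X_k,\phi_\theta(X_k))\Big|\le CH\|w\|\,n^{-1/2}.
\]
\end{lemma}

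\begin{proof}
Let $\epsilon_k$ be independent random signs. By symmetrization, the left side is at most
\[
\frac2n\,\EE\sup_\theta\Big|\sum_k\epsilon_k\Psi(X_k,\phi_\theta(X_k))\Big|.
\]
Condition on the points, and put $w_k=w(X_k)$ and $|w|^2=\sum_kw_k^2$. We use the contraction principle \cite[Theorem 4.12]{LT} in the following form. If $T\subset\RR^n$ is bounded and $\psi_k$ is $w_k$-Lipschitz with $\psi_k(0)=0$, then
\[
\EE\sup_{t\in T}\Big|\sum_k\epsilon_k\psi_k(t_k)\Big|\le2\,\EE\sup_{t\in T}\Big|\sum_k\epsilon_kw_kt_k\Big| .
\]
Let $\mathcal R_\ell=\EE\sup_f|\sum_k\epsilon_kw_kf(X_k)|$, where $f$ runs over all components of $f^{(\ell)}$ for all $\theta\in\Theta_\rho$.

By Hoeffding's inequality, $|\sum_k\epsilon_kw_kX_{k,j}|$ exceeds $x|w|\sqrt{\log(ej)}$ with probability at most $2(ej)^{-x^2/2}$. For $x\ge2$ these probabilities sum over $j$ to at most $4e^{-x^2/2}$. Hence \eqref{eq:class} gives $\mathcal R_1\le C_0\rho|w|$ with an absolute constant $C_0\ge1$.

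A component of $f^{(\ell)}$ has the form $\sum_jW_j(\sigma(f_j)-\sigma(0))+b'$, with $\sum_j|W_j|\le\rho$ and $|b'|\le\kappa\rho$. Contraction gives $\mathcal R_\ell\le\kappa\rho(2\mathcal R_{\ell-1}+|w|)$, and so $\mathcal R_L\le C_0H|w|$.

A final contraction, applied to $\Psi(X_k,\cdot)-\Psi(X_k,0)$, bounds the conditional expectation by $H|w|+2\mathcal R_L$. It remains to use $\EE|w|\le\sqrt n\,\|w\|$.
\end{proof}

We can now prove the main estimate. By Example~\ref{ex:holo}, it applies to all DtO maps admitted in \cite{LMRS}.

\begin{thm}\label{thm:main}
Let $0<p<1$, $g\in\calG_{s_*}$ and $q\ge2$. For every Lipschitz activation, every depth $L$ and every $\rho\ge1$,
\begin{equation}\label{eq:main}
\EE\sup_{\theta\in\Theta_\rho}\Big|\,\|g-\phi_\theta\|_{L^q(Y)}^q-J^{(q)}(\theta)\Big|\le C\,(3\kappa\rho)^{qL}\Big(N^{-1/p}+(N')^{-1/2}\Big).
\end{equation}
The constant $C$ is independent of $d$, $N$, $N'$, $\sigma$, $\rho$, $L$ and the widths. In particular, for the DL-2L algorithm with $\ET=|J^{(2)}|^{1/2}$ and for every $c_0>0$,
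\begin{equation}\label{eq:maingap}
\EE\sup_{\theta\in\Theta_\rho,\ \EG(\theta)\ge c_0}|\EG(\theta)-\ET(\theta)|\le\frac{C(3\kappa\rho)^{2L}}{c_0}\,N^{-1/p}.
\end{equation}
\end{thm}

\begin{proof}
Put
\[
\Psi_1(y,x)=|\tilde g(y)-x|^q,\qquad \Psi_2(y,x)=|g(y)-x|^q-|\tilde g(y)-x|^q .
\]
The difference in \eqref{eq:main} is the sampling error of $\Psi_1$ at the points $Z_k$ plus that of $\Psi_2$ at the points $X_k$. By \eqref{eq:strong}, both $g$ and $\tilde g$ are bounded by $C$. So Lemma~\ref{lem:rad} applies to $\Psi_1$ with $w=CH^{q-1}$, and gives the term $CH^q(N')^{-1/2}$.

The second derivative of $|x|^q$ is $q(q-1)|x|^{q-2}$. Therefore, for $|x|\le H$,
\[
|\partial_x\Psi_2(y,x)|\le CH^{q-2}|g(y)-\tilde g(y)|,\qquad |\Psi_2(y,0)|\le C|g(y)-\tilde g(y)| .
\]
The lemma applies to $\Psi_2$ with $w=CH^{q-2}|g-\tilde g|$. By \eqref{eq:strong} it gives the term
\[
CH^{q-1}N^{-r}N^{-1/2}=CH^{q-1}N^{-1/p}.
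\]
This proves \eqref{eq:main}, and \eqref{eq:maingap} follows from \eqref{eq:gap}.
\end{proof}

\begin{remark}
The lower bound on $\EG$ in \eqref{eq:maingap} is also assumed in \cite{LMRS}. It is not needed in \eqref{eq:main}. Since the supremum is inside the expectation, the estimate applies to trained parameters. For instance, if $\theta^*$ minimizes $J^{(2)}$ over $\Theta_\rho$ up to a tolerance $\tau$, then
\[
\EE\,\EG(\theta^*)^2\le\inf_{\Theta_\rho}\EG^2+\tau+CH^2N^{-1/p}.
\]
For $1\le q<2$ we still have $|\Psi_2|\le CH^{q-1}|g-\tilde g|$. A variance bound then gives \eqref{eq:main} for each fixed $\theta$, without the supremum.
\end{remark}

\subsection{Deterministic training sets and smooth activations}

\begin{thm}\label{thm:det}
Let $g\in\calG_{s_0}$ with $1\le s_0\le s_*$.
\begin{itemize}
\item[(i)] Every network, without any restriction on its parameters, satisfies
\[
|\EG(\theta)-J_I(\theta)^{1/2}|\le CN^{-r}.
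\]
\item[(ii)] If $\sigma\in G^s$ and $\lambda\in[0,1]$ satisfies \eqref{eq:lambda}, then
\[
\sup_{\Theta^\beta_\rho}|\EG^2-J_I|\le CN^{-(1+\lambda)r}.
\]
\item[(iii)] If $\sigma\in G^{s_*}$, then
\[
\sup_{\Theta^\beta_\rho}|\EG^2-J_Q|\le CN^{-(2/p-1)}.
\]
\end{itemize}
In (ii) and (iii) the constant depends on $\sigma$, $\rho$ and $L$.
\end{thm}

\begin{proof}
Part (i) is the triangle inequality combined with \eqref{eq:strong}. For (ii), write
\begin{equation}\label{eq:split}
\EG^2-J_I=2\langle g-\tilde g,g\rangle-\|g-\tilde g\|^2-2\langle g-\tilde g,\phi_\theta\rangle .
\end{equation}
The first term is $O(N^{-2r})$ by \eqref{eq:weak} with $s=s_0$ and $\lambda=1$. The second is $O(N^{-2r})$ by \eqref{eq:strong}. The third is $O(N^{-(1+\lambda)r})$ by Propositions~\ref{prop:reg} and \ref{prop:weak}.

For (iii), the Leibniz rule shows that $f=(g-\phi_\theta)^2\in\calG_{s_*}$. Apply \eqref{eq:weak} with $h=1$, $s=1$ and $\lambda=1$.
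\end{proof}

The proof of (iii) uses only $\phi_\theta\in\calG_{s_*}$. It therefore covers all networks of \cite{LMRS}, including those with softmax layers.

For smooth activations, randomization can be combined with (ii). For $\mm\notin\Lambda_N$ let $\chi_\mm$ be independent Bernoulli variables with mean $P_\mm$, and put
\[
J_R(\theta)=J_I(\theta)-2\sum_{\mm\notin\Lambda_N}\frac{\chi_\mm}{P_\mm}\langle D_\mm g,\phi_\theta\rangle .
\]
By \eqref{eq:cost}, this loss uses at most $N$ values of $g$ on average.

\begin{thm}\label{thm:rand}
Let $g\in\calG_{s_0}$ with $1\le s_0\le s_*$, let $\sigma\in G^s$, and let $\lambda\in(0,1]$ satisfy \eqref{eq:lambda}. Put $\alpha=\min\{2r,(1+\lambda)r+\frac12\}$. For every $\delta>0$ and every fixed first width $d_1$,
\[
\EE\sup_{\theta\in\Theta_\rho^\beta}|\EG(\theta)^2-J_R(\theta)|\le CN^{-\alpha+\delta},
\]
where $C$ also depends on $\sigma,\rho,L,\delta$ and $d_1$.
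\end{thm}

\begin{proof}
Put $x_\mm(\theta)=\langle D_\mm g,\phi_\theta\rangle$. By \eqref{eq:split}, it suffices to bound the expected supremum of the modulus of
\begin{equation}\label{eq:process}
\sum_{\mm\notin\Lambda_N}\Big(\frac{\chi_\mm}{P_\mm}-1\Big)x_\mm(\theta).
\end{equation}
Note that $\EE|\chi_\mm/P_\mm-1|\le2$. Let $K=\lceil N^\delta\rceil$. With $O$ and $V$ as in Proposition~\ref{prop:weak}, split $O$ into $O'=O\cap[1,K]$ and $O''=O\setminus O'$. Fix an integer $k_0$ with $\delta k_0(1-p)/p\ge\alpha$.

\emph{Step 1: many large coordinates.} Suppose $|O''|>k_0$. Removing $k_0$ of these coordinates and using the boundedness of $\gamma$ gives $\gamma(O)\le C^{1+|O|}\beta_K^{k_0}$. Since $\beta_K\le CK^{-1/p}$, it follows that $\gamma(O)\le C^{1+|O|}N^{-\alpha}\gamma(O)^p$. By \eqref{eq:key} with exponent zero and \eqref{eq:sum}, all these terms together contribute at most $CN^{-\alpha}$.

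\emph{Step 2: one block and one network.} Group the remaining indices into blocks on which $O''$, $V$ and $\mm_V=(m_j)_{j\in V}$ are fixed. Within a block, the functions $\Pi_{O,V}\phi_\theta$ are orthogonal components of the part of $\phi_\theta$ that is odd in each variable of $O''$. Therefore
\[
\sum_{O'}\|\Pi_{O,V}\phi_\theta\|^2\le C(\beta^{O''})^2,\qquad \|\Pi_{O,V}\phi_\theta\|\le C^{1+|O'|}\gamma_s(O')\beta^{O''},
\]
where we used \eqref{eq:odd} and $|O''|\le k_0$. Take the geometric mean of these bounds, with weights $1-\lambda$ and $\lambda$, and multiply by \eqref{eq:key}. The choice of $\alpha$ ensures $2-\alpha p\ge p$ and $1+\lambda-\alpha p\ge\lambda p/2$. We obtain
\[
P_\mm^{-\alpha}|x_\mm(\theta)|\le N^{-\alpha}\,b\,C^{|O'|}\gamma(O')^{\lambda p/2}\,t_{O'}^{1-\lambda},\qquad b:=C^{1+|V|}(\beta^{O''})^p\gamma(V)^p2^{-|\mm_V|},
\]
with numbers $t_{O'}\ge0$ satisfying $\sum t_{O'}^2\le1$. As $\alpha\ge1$ and $P_\mm<1$, H\"older's inequality and \eqref{eq:sum} give
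\[
\sum_{\mm\text{ in the block}}P_\mm^{-2}x_\mm(\theta)^2\le Cb^2N^{-2\alpha}.
\]
The summands in \eqref{eq:process} are independent, centred and bounded by $|x_\mm|/P_\mm$. By Hoeffding's inequality, the maximal modulus of the block sum over any $e^{\mathcal N}$ networks thus has expectation at most $CbN^{-\alpha}\sqrt{1+\mathcal N}$.

\emph{Step 3: covering.} Let $U=\{j\le\min(K,d)\}\cup O''\cup V$. The block sum depends on $\phi_\theta$ only through its average over the variables outside $U$. This average has the form $\Phi_U(W^{(1)}_Uy_U)$, where $W^{(1)}_U$ consists of the columns in $U$. By Proposition~\ref{prop:reg}, for each $n$ the function $\Phi_U$ lies in a fixed ball of $C^n([-\rho,\rho]^{d_1})$.

The metric entropy of such a ball at uniform accuracy $\tau$ is $O(\tau^{-d_1/n})$ \cite[Theorem 2.7.1]{VW}. The entropy of the matrices $W_U^{(1)}$ in the row-sum norm is at most $d_1|U|\log(C/\tau)$. Choose $n\ge\alpha d_1/\delta$. The averages then have a uniform $N^{-\alpha}$-net coming from $e^{\mathcal N}$ networks, with
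\[
\mathcal N\le C(1+|V|)N^{2\delta}.
\]
By \eqref{eq:strong}, passing to these nets costs at most $2N^{-\alpha}\sum_\mm\|D_\mm g\|_\infty\le CN^{-\alpha}$ in expectation, summed over all blocks. Finally, the sum of $b\sqrt{1+|V|}$ over all blocks is bounded, by \eqref{eq:sum}.
\end{proof}

\section{Sharpness of the estimates}\label{sec:4}

In this section $\beta_j=j^{-\eta}$ with $\eta>1$, and the DtO map belongs to the holomorphic class $\calH$ of Example~\ref{ex:holo}.

\subsection{On the number of evaluations of the map}

A \emph{scheme} with budget $N$ consists of a finite set $\train\subset Y$ and a loss $J$, which may be any function of $\theta$ and $g|_\train$. A deterministic scheme has $\#\train\le N$. In a random scheme the set and the function are drawn independently of $g$, measurably, with $\EE\,\#\train\le N$.

We call an order $\alpha$ \emph{attainable} if for all $\rho,L,d_1$ there is a $C$ such that, for all $d$ and $N$, some scheme satisfies
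\[
\sup_{g\in\calH}\ \EE\sup_{\theta\in\Theta_\rho^\beta}|\EG(\theta)^2-J(\theta)|\le CN^{-\alpha}.
\]
The lower bounds of this subsection use only networks with a single neuron.

For $1\le k\le K$ let $d=K$ and put
\[
M=\binom Kk,\qquad w=K^{-\eta},\qquad \omega=\frac{k!\,w^k}{(\|\bm\beta\|_1+\eps)^k},\qquad F(b)=\int_Yy_1\cdots y_k\,\sigma\Big(b+w\sum_{j=1}^Ky_j\Big)\dd y .
\]

\begin{lemma}\label{lem:fool}
Let $B>0$, $M\ge16$ and $F_B=\max_{|b|\le B}|F(b)|$. The following bounds hold with $C$ independent of $k$, $K$ and $n$.
\begin{itemize}
\item[(a)] If $\alpha$ is attainable by deterministic schemes, then $\omega F_B\le CM^{-\alpha-1+1/n}\,n^{k/2}$ for every real $n\ge2$.
\item[(b)] If $\alpha$ is attainable by random schemes, then $\omega F_B\le CM^{-\alpha-1/2}\sqrt{\log M}$. For $k=1$ we even have $\omega F_B\le CM^{-\alpha-1}\sqrt{\log M}$.
\end{itemize}
\end{lemma}

\begin{proof}
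Index $\RR^M$ by the $k$-subsets $u$ of $\{1,\dots,K\}$, and put $g_c(y)=\omega\sum_uc_uy^u$ with $y^u=\prod_{j\in u}y_j$. If $\|c\|_\infty\le1$, then on $\Omega$
\[
|g_c(z)|\le(\|\bm\beta\|_1+\eps)^{-k}\Big(\sum_j\beta_j|z_j|\Big)^k\le1,
\]
so $g_c\in\calH$. For $x\in\{\pm1\}^K$ and $|b|\le B$ consider the neuron $\phi_{x,b}(y)=\sigma(b+w\,x\cdot y)$. These neurons and the zero network lie in $\Theta_\rho^\beta$ with $\rho=\rho(B,\eta)$. With $v_x=(x^u)_u$, the symmetries of the cube give
\[
\langle g_c,\phi_{x,b}\rangle=\omega F(b)\;c\cdot v_x .
\]

Take $N=\lfloor M/4\rfloor$. With probability at least $1/2$ we have $\#\train\le M/2$. Fix such a realization of the scheme, and let $\Delta(c)=\sup_\theta|\EG^2-J|$ for the target $g_c$. Let $\Pi$ be the orthogonal projection onto $\{c:g_c|_\train=0\}$, so that $\operatorname{tr}\Pi\ge M/2$.

Suppose $\|c\|_\infty,\|c'\|_\infty\le1$ and $c-c'\in\operatorname{ran}\Pi$. The two targets then produce the same loss. Since $\|g-\phi\|^2-\|g\|^2=\|\phi\|^2-2\langle g,\phi\rangle$, comparing $\phi_{x,b}$ with the zero network gives
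\begin{equation}\label{eq:twopoint}
\omega F_B\max_x|(c-c')\cdot v_x|\le\Delta(c)+\Delta(c').
\end{equation}
For uniformly random $x$, the entries of $v_x$ are orthonormal. Hence
\begin{equation}\label{eq:trace}
\EE_x(\Pi v_x\cdot v_x)=\EE_x|\Pi v_x|^2=\operatorname{tr}\Pi\ge M/2 .
\end{equation}

(a) Each entry of $\Pi v_x$ is a polynomial of degree $k$ in $x$, with $L^2$ norm at most $1$. Bonami's inequality \cite[Theorem 9.21]{OD} bounds its $L^n$ norm by $(n-1)^{k/2}$. Therefore $\EE_x\|\Pi v_x\|_\infty\le M^{1/n}n^{k/2}$. By \eqref{eq:trace}, there is an $x$ for which $c=\Pi v_x/\|\Pi v_x\|_\infty$ satisfies
\[
c\cdot v_x\ge\tfrac12M^{1-1/n}n^{-k/2}.
\]
Now use \eqref{eq:twopoint} with $c'=0$.

(b) We average over the target, following Bakhvalov's method \cite{Novak}. Let $c$ have independent centred Gaussian entries of variance $\tau^2=1/(8\log M)$. The reflection $c'=c-2\Pi c$ has the same law. The event $\mathcal A=\{\|c\|_\infty\le1,\ \|c'\|_\infty\le1\}$ fails with probability at most $4M^{-3}$.

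Let $T=\max_x|\Pi c\cdot v_x|$. By \eqref{eq:trace}, $\EE T\ge\tau\sqrt{M/\pi}$. For $k=1$ we have $T=\|\Pi c\|_1$, and so
\[
\EE T=\tau\sqrt{2/\pi}\sum_j\Pi_{jj}^{1/2}\ge\frac{\tau M}{\sqrt{2\pi}} .
\]
In all cases $\EE T^2\le M^2\tau^2$. By the Cauchy--Schwarz inequality,
\[
\EE(T1_{\mathcal A})\ge\EE T-2\tau M^{-1/2}\ge\tfrac12\EE T .
\]
Thus \eqref{eq:twopoint} gives $\omega F_B\,\EE T\le2\,\EE_c\big(\Delta(c)1_{\|c\|_\infty\le1}\big)$. Insert the lower bounds for $\EE T$ and average over the realizations with $\#\train\le M/2$. By Fubini's theorem the right side becomes at most $CN^{-\alpha}$, which proves (b).
\end{proof}

The function $F$ is a filtered copy of $\sigma$. Inverting the filter shows that a high order forces the activation to be smooth.

\begin{proposition}\label{prop:inverse}
Let $\eta<s<\infty$. Suppose that an order $\alpha>a(s)$ is attainable by deterministic schemes, or that an order $\alpha>a(s)+\frac12$ is attainable by random schemes. Then $\sigma\in G^s$.
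\end{proposition}

\begin{proof}
\emph{Step 1: parameters.} Fix $B>1$. For a large power of two $t$, let
\[
k=\lceil t^{1/s}\rceil,\qquad K=\big\lceil k^{(s-1/2)/(\eta-1/2)}\big\rceil,\qquad \vartheta=\frac{\eta-1/2}{s-\eta}.
\]
Then $K/k\asymp k^{1/\vartheta}$ and $tw\asymp\sqrt{k/K}\to0$. From $(K/k)^k\le M\le(eK/k)^k$ we get
\[
\log M=\vartheta^{-1}k\log k+O(k),
\]
and in particular $C^k=M^{o(1)}$. Since $a(s)=\eta-\frac12+(\eta-1)\vartheta$,
\[
\omega=e^{O(k)}k^{-(\eta-1)k}M^{-\eta}=M^{-a(s)-1/2+o(1)} .
\]
Apply Lemma~\ref{lem:fool}, with $n=\log k$ in the deterministic case. Under either hypothesis there is a $\delta>0$ such that, for all large $t$,
\begin{equation}\label{eq:Fsmall}
F_B\le M^{-1/2-\delta}.
\end{equation}
Also $|F(b)|\le C(1+|b|)$ on $\RR$, because $wK\le1$.

\emph{Step 2: the filter.} The function $F$ is obtained from $\sigma$ by the Fourier multiplier
\[
\mu(\xi)=\int_Yy_1\cdots y_k\,e^{i\xi w\sum_jy_j}\dd y=S(\xi w)^{K-k}\big(-iS'(\xi w)\big)^k,\qquad S(z)=\frac{\sin z}z .
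\]
For small complex $z$ we have $|S(z)|\ge e^{-|z|^2}$ and $|S'(z)|\ge|z|/4$. Since $K(tw)^2\asymp k$, it follows that
\begin{equation}\label{eq:symbol}
|\mu(tz)|\ge C^{-k}(k/K)^{k/2}\ge C^{-k}M^{-1/2}\qquad\text{for }z\in\CC,\ \tfrac14\le|z|\le4 .
\end{equation}

\emph{Step 3: local inversion.} Fix $s'\in(1,s)$. Choose a cutoff $\zeta\in G^{s'}$ that equals $1$ on $[-1,1]$ and is supported in $[-2,2]$; see \cite[Section 1.4]{Hor}. Let $\sigma_t$ be obtained from $\sigma$ by the multiplier $\zeta(\xi/t)-\zeta(2\xi/t)$. For every $n\in\NN_0$ we have $\sigma_t^{(n)}=\psi_{t,n}*F$, where
\[
\widehat{\psi_{t,n}}(tz)=(itz)^n\,\frac{\zeta(z)-\zeta(2z)}{\mu(tz)} .
\]
The right side is supported in $\frac12\le|z|\le2$. By \eqref{eq:symbol} and Cauchy's estimate, its $l$-th derivative in $z$ is at most $(4t)^nC^kM^{1/2}C^{l+1}l!^{\,s'}$. Integrating by parts $l$ times and optimizing over $l$ gives
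\[
|\psi_{t,n}(x)|\le(4t)^n\,C^kM^{1/2}\,t\,e^{-c|tx|^{1/s'}}
\]
with constants $C,c>0$ independent of $n$ and $t$.

Let $|b|\le B-1$. Split the convolution at $|x|=1$, and use \eqref{eq:Fsmall} on the inner part. This yields
\[
|\sigma_t^{(n)}(b)|\le(4t)^nC^k\Big(M^{-\delta}+M^{1/2}e^{-ct^{1/s'}/2}\Big)\le(4t)^ne^{-t^{1/s}}
\]
for all $n$ and all $t>t_0$. The last inequality holds because $k=o(\log M)$ and $\log M=o(t^{1/s'})$.

The Lipschitz function $\sigma$ is the sum of the $\sigma_t$ over the powers of two $t>t_0$ and of a band-limited, hence entire, function. Since $\sum_t(4t)^ne^{-t^{1/s}}\le C^{n+1}n!^{\,s}$, the Gevrey bound holds on $[-B+1,B-1]$. As $B$ was arbitrary, $\sigma\in G^s$.
\end{proof}

\begin{thm}\label{thm:sharp}
Let $\sigma$ be any nonconstant Lipschitz activation, and let $a$ be given by \eqref{eq:as}. The suprema of the orders attainable by deterministic and by random schemes are
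\[
\alpha_{\rm det}=\min\{2\eta-1,\ a(s_\sigma)\},\qquad \alpha_{\rm ran}=\min\Big\{2\eta-1,\ a(s_\sigma)+\frac12\Big\}.
\]
In particular, if $\sigma$ is not $C^\infty$, as for ReLU, then $\alpha_{\rm det}=\eta-\frac12$ and $\alpha_{\rm ran}=\eta$.
\end{thm}

\begin{proof}\emph{Attainability.} Let $1/p$ increase to $\eta$. If $s_\sigma=\infty$, use Theorem~\ref{thm:det}(i), together with the boundedness of $\phi_\theta$, and Theorem~\ref{thm:main}.

If $s_\sigma<\infty$, take $\lambda\in(0,1]$ with $\lambda(s_\sigma-\eta)<\eta-1$. Then \eqref{eq:lambda} holds with $s_0=1$ for some $s>s_\sigma$ and some $s_*<\eta$. The supremum of $(1+\lambda)(\eta-\frac12)$ over these $\lambda$ is $\min\{2\eta-1,a(s_\sigma)\}$. Theorems~\ref{thm:det}(ii) and \ref{thm:rand} now give all orders below the stated values.

\emph{The bounds involving $a(s_\sigma)$.} These matter only if $s_\sigma>\eta$. The function $a$ is continuous on $(\eta,\infty]$. If a larger order were attainable, Proposition~\ref{prop:inverse} would give $\sigma\in G^s$ for some $s<s_\sigma$, a contradiction.

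\emph{The bound $2\eta-1$.} It suffices to consider random schemes. Take $k=1$, and choose $b_1<b_2$ in some interval $[-B,B]$ with $\sigma(b_1)\ne\sigma(b_2)$. Integration by parts in $y_1$ gives
\[
F(b)=w\int_Y\frac{1-y_1^2}2\,\sigma'\Big(b+w\sum_jy_j\Big)\dd y .
\]
Since $wK\to0$ as $K\to\infty$, it follows that
\[
\int_{b_1}^{b_2}F(b)\dd b=\frac w3\big(\sigma(b_2)-\sigma(b_1)+o(1)\big).
\]
Thus $\omega F_B\ge cK^{-2\eta}$ for large $K$. Lemma~\ref{lem:fool}(b) with $M=K$ yields $\alpha\le2\eta-1$.
\end{proof}

\subsection{On the number of evaluations of the network}

We finally show that the exponent of $N'$ in Theorem~\ref{thm:main} is optimal as well. The proof combines the fact that a perturbed identity matrix has high rank \cite{Alon} with the separation argument of Smolyak and Bakhvalov \cite{Novak}.

\begin{proposition}\label{prop:evals}
Let $\sigma$ be ReLU, or the function $\sigma_{[s]}$ of \eqref{eq:sigmas} with $s>\eta$. Let $L=2$ and $\rho\ge\pi+\sum_j\beta_j\sqrt{\log(ej)}$. There are numbers $\tau_n=n^{-1/2-o(1)}$ with the following property. For $d\ge\log_2(4n)$ and any points $y^1,\dots,y^n\in Y$, some $\theta\in\Theta_\rho^\beta$ satisfies
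\[
\phi_\theta(y^1)=\dots=\phi_\theta(y^n)=0,\qquad \int_Y\phi_\theta=\tau_n .
\]
Consequently, already for $g=1$, every loss that depends on the network only through its values at these points satisfies $\sup_{\Theta_\rho^\beta}|\EG^2-J|\ge2\tau_n$.
\end{proposition}

\begin{proof}
Choose $K$ with $2n\le2^K<4n$, and put $t=\lceil\pi K^\eta\rceil$. We first note that
\begin{equation}\label{eq:rep}
e^{itx}=\int_{-\pi}^\pi\sigma(x+b)\dd\nu(b)\qquad(|x|\le1)
\end{equation}
for a complex measure $\nu$ of total variation $\|\nu\|=n^{o(1)}$. For ReLU, apply to $f(x)=e^{itx}$ the Taylor formula
\[
f(x)=f(-1)\big[(x+2)_+-(x+1)_+\big]+f'(-1)(x+1)_++\int_{-1}^1f''(v)(x-v)_+\dd v ,
\]
which gives $\|\nu\|\le5t^2$. For $\sigma_{[s]}$, take $\mathrm d\nu=\pi^{-1}e^{t^{1/s}}e^{-itb}\dd b$, and note that $t^{1/s}=o(\log n)$.

Put $\tau_n=(8n)^{-1/2}/\|\nu\|$. Let $\mathcal D$ be the set of neurons $\sigma(b+\frac\pi t\sum_{j\le K}v_jy_j)$ with $v\in\{-1,0,1\}^K$ and $|b|\le\pi$. Their weights satisfy $\pi/t\le\beta_j$ for $j\le K$, and $\pi K/t\le1$.

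Consider any rule $Qf=\sum_kc_kf(y^k)$ with real weights. Apply it to the functions $\exp(i\pi\sum_{j\le K}(u_j-u'_j)y_j)$ with $u,u'\in\{0,1\}^K$. The results form a $2^K\times2^K$ matrix of rank at most $n$, whereas the exact integrals form the identity. The squared Frobenius distance of the two matrices is at least $2^K-n$. Some entry of their difference thus has modulus at least $(8n)^{-1/2}$. By \eqref{eq:rep},
\begin{equation}\label{eq:anyrule}
\max_{\varphi\in\mathcal D}\Big|\int_Y\varphi-Q\varphi\Big|\ge\tau_n\qquad\text{for every such }Q .
\end{equation}

Let $\mathcal C\subset\RR^{n+1}$ be the convex hull of the vectors $\pm(\int_Y\varphi,\varphi(y^1),\dots,\varphi(y^n))$, $\varphi\in\mathcal D$. It is compact and symmetric. If it did not contain $(\tau_n,0,\dots,0)$, a strictly separating functional would have a positive first coefficient. After normalization it would contradict \eqref{eq:anyrule}. So this point lies in $\mathcal C$. The corresponding combination of neurons is the required network, with output weights of $\ell^1$ norm at most $1$.

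Finally, $\phi_\theta$ and $-\phi_\theta$ have the same loss, while $\|1+\phi_\theta\|^2-\|1-\phi_\theta\|^2=4\tau_n$.
\end{proof}

The proposition holds for every point set, and so for every realization of a random one. If $J$ is a weighted sum of squared residuals, then \eqref{eq:anyrule} shows that a single neuron already gives the lower bound.

\section{Discussion}\label{sec:5}

When cost is measured in PDE solves, higher-order training needs regularity of the DtO map only. Every Lipschitz activation admits the order $1/p$, which exceeds the orders proved in \cite{LMRS} for holomorphic activations. For ReLU, the two features that distinguish DL-2L from the algorithm of \cite{LMRS} are both necessary. Without random points the optimal order is $1/p-1/2$, and without additional network evaluations it is $1/2$. Smoother activations permit higher orders, by exactly the amount given in Theorem~\ref{thm:sharp}.

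The results have the following limitations.
\begin{itemize}
\item As in \cite{LMRS,KKNS}, we bound the gap and not the training error. We make no claim about convergence of the optimizer, nor that the trained network is more accurate than $\tilde g$. We report no numerical experiments.
\item DL-2L evaluates the network and $\tilde g$ at about $N^{2/p}$ points. Proposition~\ref{prop:evals} shows that this exponent is optimal for the network evaluations, but the method is attractive only when PDE solves dominate the cost. The losses $J_I$ and $J_R$ likewise contain integrals of known functions, whose cost we have not counted.
\item Theorem~\ref{thm:sharp} determines exponents, for algebraically decaying $\bm\beta$ and training sets chosen before the data are seen. It does not determine subpolynomial factors.
\item The constant in Theorem~\ref{thm:rand} depends on the width of the first layer. We do not know whether this can be avoided. The critical case $s=\eta$ for losses of quadrature type also remains open.
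\end{itemize}

{\small
\begin{thebibliography}{99}
\bibitem{ADM} B.~Adcock, N.~Dexter and S.~Moraga. Optimal approximation of infinite-dimensional holomorphic functions II: recovery from i.i.d.\ pointwise samples. arXiv:2310.16940, 2023.
\bibitem{Alon} N.~Alon. Perturbed identity matrices have high rank: proof and applications. \emph{Combin. Probab. Comput.} 18 (2009).
\bibitem{PPI} A.~N.~Angelopoulos, S.~Bates, C.~Fannjiang, M.~I.~Jordan and T.~Zrnic. Prediction-powered inference. \emph{Science} 382 (2023).
\bibitem{BD} F.~Bartel and D.~D\~ung. Sampling recovery in Bochner spaces and applications to parametric PDEs. Preprint, 2024.
\bibitem{BM} P.~L.~Bartlett and S.~Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. \emph{J. Mach. Learn. Res.} 3 (2002).
\bibitem{CL} A.~Chernov and T.~L\^e. Analytic and Gevrey class regularity for parametric elliptic eigenvalue problems and applications. \emph{SIAM J. Numer. Anal.} 62 (2024).
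\bibitem{CCS} A.~Chkifa, A.~Cohen and Ch.~Schwab. Breaking the curse of dimensionality in sparse polynomial approximation of parametric PDEs. \emph{J. Math. Pures Appl.} 103 (2015).
\bibitem{DFZ} J.~Dick, M.~Feischl and F.~Zehetgruber. High probability derivative bounds for random tanh neural networks on a hypercube. arXiv:2608.26526, 2026.
\bibitem{HSS} H.~Harbrecht, M.~Schmidlin and Ch.~Schwab. The Gevrey class implicit mapping theorem with application to UQ of semilinear elliptic PDEs. \emph{Math. Models Methods Appl. Sci.} 34 (2024).
\bibitem{Hor} L.~H\"ormander. \emph{The Analysis of Linear Partial Differential Operators I}, 2nd ed. Springer, 1990.
\bibitem{KKNS} A.~Keller, F.~Y.~Kuo, D.~Nuyens and I.~H.~Sloan. Regularity and tailored regularization of deep neural networks, with application to parametric PDEs in uncertainty quantification. arXiv:2502.12496, 2025.
\bibitem{KKNS2} A.~Keller, F.~Y.~Kuo, D.~Nuyens and I.~H.~Sloan. Lattice-based deep neural networks: regularity and tailored regularization. arXiv:2603.02809, 2026.
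\bibitem{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{LMRS} M.~Longo, S.~Mishra, T.~K.~Rusch and Ch.~Schwab. Higher-order quasi-Monte Carlo training of deep neural networks. \emph{SIAM J. Sci. Comput.} 43 (2021). Numbering as in arXiv:2009.02713.
\bibitem{MR} S.~Mishra and T.~K.~Rusch. Enhancing accuracy of deep learning algorithms by training with low-discrepancy sequences. \emph{SIAM J. Numer. Anal.} 59 (2021).
\bibitem{Novak} E.~Novak. \emph{Deterministic and Stochastic Error Bounds in Numerical Analysis}. Lecture Notes in Math. 1349, Springer, 1988.
\bibitem{OD} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{RG} C.-H.~Rhee and P.~W.~Glynn. Unbiased estimation with square root convergence for SDE models. \emph{Oper. Res.} 63 (2015).
\bibitem{VW} A.~W.~van der Vaart and J.~A.~Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
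\bibitem{ZS} J.~Zech and Ch.~Schwab. Convergence rates of high dimensional Smolyak quadrature. \emph{ESAIM Math. Model. Numer. Anal.} 54 (2020).
\end{thebibliography}
}
\end{document}
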